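\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\sd{\mathbin{\triangle}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\title[Dimension-free stability]{Dimension-free stability of the Topkis--Zhou existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study games whose payoffs lie in $[0,1]$ and are supermodular in the player's own strategy, but have increasing differences only up to an error $\e$. We prove that a pure $\e(\log_2(1/\e)+9)$-equilibrium exists in three settings: finite games, games with finitely many players on arbitrary sublattices of Euclidean spaces, and continuous games with any set of players on compact distributive lattices. The bound depends neither on the number of players nor on the size or dimension of the strategy sets, and it is optimal up to a factor $2+o(1)$. It cannot be obtained by perturbation, since such games can stay at distance $1/8$ from all supermodular games as $\e\to0$. We also obtain a Tarski theorem for nearly increasing self-maps of finite Boolean lattices.
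\end{abstract}
\maketitle

\section{Introduction}
Games with strategic complementarities have pure Nash equilibria without any convexity assumption. The reason is Tarski's theorem \cite{Tar55} on increasing self-maps of a complete lattice. Topkis \cite{Top79} applies it to extremal best replies, and Veinott \cite{Vei92} and Zhou \cite{Zho94} extend it to ascending correspondences. The outcome for games is Fact \ref{ft:TZ}, whose terms are explained in Definition \ref{df:order}.

\begin{ft}[{\cite[Theorem 3.1]{Top79}, \cite[Theorem 2]{Zho94}}]\label{ft:TZ}
Consider a game with finitely many players whose strategy sets are nonempty compact sublattices of Euclidean spaces. Suppose that every payoff is supermodular and upper semicontinuous in the player's own strategy, and has increasing differences between that strategy and the strategies of the others. Then the pure Nash equilibria form a nonempty complete lattice.
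\end{ft}

These hypotheses have been weakened in many ways. Milgrom and Roberts \cite{MR90} allow arbitrary complete lattices, and Milgrom and Shannon \cite{MS94} use ordinal conditions. Kukushkin dispenses with completeness of the values in finite dimension \cite{Kuk09}, and treats approximate optimization on chains under single crossing conditions \cite{Kuk13}. Che, Kim and Kojima \cite{CKK} weaken the lattice structure. Our starting point is the paper of Yu \cite{Yu24}, which relaxes the ascending condition of Zhou's fixed point theorem to the V-ascending one, and considers games whose feasible profiles form a sublattice that need not be a product.

Each of these results keeps some exact monotonicity property. However, increasing differences is a system of inequalities, and payoffs that are estimated, or that contain some rivalry, may satisfy it only approximately. We ask what remains of Fact \ref{ft:TZ} when each inequality is allowed to fail by $\e$.

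There are two natural approaches. The first is to replace the game by a nearby supermodular game, as is done for near-potential games in \cite{COP13}. Whether such approximations exist uniformly in the dimension is delicate: they do for nearly modular set functions \cite{KR83}, but not for nearly submodular ones \cite{CDK20}. In our problem they do not. In Example \ref{eg:far}, the payoffs lie in $[0,1]$ and $\e$ is arbitrarily small, yet even the $1/4$-best replies have no increasing selection.

The second approach is to start at the least profile and move upwards by best replies. Each move of a player may leave her an error $\e$ that is never repaired. If she moves only for gains larger than $\delta$, she may move about $1/\delta$ times. The resulting estimate $\delta+\e/\delta$ is at best of order $\sqrt\e$.

\subsection*{Main results}
We show that the true order is $\e\log(1/\e)$. Throughout the paper, $0<\e\le1$ and
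\[\rho(\e):=\e\Bigl(\log_2\frac1\e+6\Bigr).\]
For a sublattice $S\subset\prod_{i\in N}S_i$ and $x\in S$, write $S_i(x_{-i})=\{y\in S_i:(y,x_{-i})\in S\}$. Our basic result is an approximate fixed point theorem for correspondences of maximizers. The notion of $\e$-increasing differences is given in Definition \ref{df:order} (\ref{it:id}).

\begin{thm}\label{thm:fix}
Let $(S_i)_{i\in N}$ be a finite family of finite lattices, and let $S\subset\prod_{i\in N}S_i$ be a nonempty sublattice. For every $i\in N$, let $f_i:S_i\times S\to[0,1]$ be supermodular in the first variable and have $\e$-increasing differences. Then there is $x\in S$ such that
\[f_i(y,x)\le f_i(x_i,x)+\rho(\e)\qquad\text{for all }i\in N\text{ and }y\in S_i(x_{-i}).\]
\end{thm}

The case of a single index gives a stable form of Tarski's theorem.

\begin{thm}\label{thm:tarski}
Let $\Omega$ be a set with $d$ elements, and let $r\ge1$ be an integer. Call a map $F:2^\Omega\to2^\Omega$ \emph{$r$-increasing} if $|F(X)\setminus F(X')|\le r$ whenever $X\subset X'$.
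\begin{enumerate}
\item\label{it:upper} If $r\le d/2$, then for every $r$-increasing map $F$ there is $X\subset\Omega$ with $|X\sd F(X)|\le2r(\log_2(d/r)+5)$.
\item\label{it:lower} If $d=r(2^m-1)$ for an integer $m\ge1$, then there is an $r$-increasing map $F$ with $|X\sd F(X)|\ge m\lceil r/2\rceil$ for all $X\subset\Omega$.
\end{enumerate}
\end{thm}

The main application is to games. We call a game \emph{$\e$-complementary} if its payoffs lie in $[0,1]$, are supermodular in the player's own strategy, and have $\e$-increasing differences (Definition \ref{df:game}). An $\alpha$-equilibrium is a pure profile at which no feasible unilateral deviation gains more than $\alpha$.

\begin{thm}\label{thm:game}
Consider an $\e$-complementary game with set of players $N$, strategy lattices $S_i$ and lattice of feasible profiles $S$.
\begin{enumerate}
\item\label{it:finite} If $N$ and all the $S_i$ are finite, then there is a $\rho(\e)$-equilibrium.
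\item\label{it:euclid} Suppose that $N$ is finite, that $S=\prod_{i\in N}S_i$, and that every $S_i$ is a sublattice of a product of finitely many chains. Then there is a $(\rho(\e)+3\e)$-equilibrium.
\item\label{it:compact} Suppose that $S=\prod_{i\in N}S_i$, that every $S_i$ is distributive and carries a compact topology, and that the payoffs are continuous for the product topology. Then there is a $\rho(\e)$-equilibrium.
\end{enumerate}
\end{thm}

Part (\ref{it:euclid}) covers sublattices of $\R^m$, with a bound independent of $m$ and with no compactness, continuity or measurability assumption. Part (\ref{it:compact}) allows infinitely many players and infinite-dimensional strategies. As $\e\to0$, the bounds are optimal up to a factor $2+o(1)$.

\begin{thm}\label{thm:sharp}
Let $\e\le1/4$ and $\lambda=\log_2(1/\e)$. There is a finite $\e$-complementary game with two players, distributive strategy lattices and $S=S_1\times S_2$ that has no $\frac\e2(\lambda-\log_2\lambda)$-equilibrium.
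\end{thm}

We also examine the order structure in Fact \ref{ft:TZ}. In a finite $\e$-complementary game, any $m$ Nash equilibria lie below a $(\rho(\e)+m\e)$-equilibrium (Corollary \ref{cor:between}). The term $m\e$ is necessary (Example \ref{eg:top}). Thus the existence of an equilibrium is uniformly stable, while the existence of a largest one is not.

The proof of Theorem \ref{thm:fix} uses Tarski's theorem inside Brouwer's. Good increasing replies do not exist on all of $S$, but they do exist along any one chain of profiles. Indeed, along a chain each player meets only $O(1/\e)$ essentially different payoff functions, and a bisection treats them at a cost of $\e$ per halving. We guess these functions, and use the guess to define increasing replies on all of $S$. Under a small common shock of varying size, the least fixed point of these replies traces a chain. Brouwer's theorem gives a guess that is correct along the chain it produces.

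Two ingredients come from elsewhere. The bisection is the usual divide-and-conquer method for monotone optimization, and similar schemes are used to test and repair monotonicity in \cite{EKKRV00,SS10}. The examples are modeled on lower bounds for monotonicity testing: Example \ref{eg:far} uses the truncated anti-dictator functions of \cite{FLNRRS02}, and the dyadic pattern in Section \ref{sec:tarski} resembles those used for testing on a line \cite{EKKRV00}.

\section{Preliminaries}
This section fixes the terminology, shows that Theorem \ref{thm:game} is not a perturbation of Fact \ref{ft:TZ}, and proves three lemmas. All lattices are nonempty. For a bounded real function $g$, put $\osc g=\sup g-\inf g$.

\begin{df}\label{df:order}
Let $L$ be a lattice, let $P$ be a poset, and let $\delta\ge0$.
\begin{enumerate}
\item A function $g:L\to\R$ is \emph{supermodular} if $g(y)+g(y')\le g(y\wedge y')+g(y\vee y')$ for all $y,y'\in L$.
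\item For $g,h:L\to\R$, we write $g\preceq_\delta h$ if
\[g(y')-g(y)\le h(y')-h(y)+\delta\qquad\text{for all }y\le y'\text{ in }L.\]
\item\label{it:id} A function $f:L\times P\to\R$ has \emph{$\delta$-increasing differences} if $f(\cdot,x)\preceq_\delta f(\cdot,x')$ for all $x\le x'$ in $P$. For $\delta=0$, it is said to have \emph{increasing differences}.
\item For nonempty $C,C'\subset L$, we write $C\sqsubseteq C'$ if $y\wedge y'\in C$ and $y\vee y'\in C'$ for all $y\in C$ and $y'\in C'$.
\end{enumerate}
\end{df}
Thus $g\preceq_0h$ means that $h-g$ is increasing. Note that the tolerance in (\ref{it:id}) is the same for all comparable pairs, however far apart.

\begin{df}\label{df:game}
An \emph{$\e$-complementary game} is given by a nonempty set $N$ of players, lattices $S_i$ for $i\in N$, a sublattice $S\subset\prod_{i\in N}S_i$ of feasible profiles, and payoffs $f_i:S_i\times S_{-i}\to[0,1]$, where $S_{-i}=\prod_{j\ne i}S_j$. Every $f_i$ is required to be supermodular in the first variable and to have $\e$-increasing differences.

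For $\alpha\ge0$, a profile $x\in S$ is an \emph{$\alpha$-equilibrium} if $f_i(y,x_{-i})\le f_i(x_i,x_{-i})+\alpha$ for all $i\in N$ and $y\in S_i(x_{-i})$. A \emph{Nash equilibrium} is a $0$-equilibrium.
\end{df}
Unlike in \cite{Yu24}, the payoffs are defined, and the inequalities are imposed, on the whole product even when $S$ is smaller.

\begin{eg}\label{eg:dist}
Let $\Omega$ be a finite set and $P$ a poset. Let $F:P\to2^\Omega$ satisfy $|F(x)\setminus F(x')|\le r$ for all $x\le x'$. Put $u(Y,x)=-|Y\sd F(x)|$ for $Y\subset\Omega$. For $Y\subset Y'$ and $D=Y'\setminus Y$, one has
\[u(Y',x)-u(Y,x)=2|D\cap F(x)|-|D|.\]
Hence $u$ is supermodular in $Y$, with equality, and has $2r$-increasing differences.
\end{eg}

\begin{eg}\label{eg:far}
Let $m\ge4$ be an integer, and let $\Omega$ have $d=m^2$ elements. Call $X\subset\Omega$ \emph{balanced} if $\bigl||X|-d/2\bigr|\le m$, and put
\[F(X)=\begin{cases}\emptyset&\text{if }|X|<d/2-m,\\ \Omega\setminus X&\text{if $X$ is balanced},\\ \Omega&\text{if }|X|>d/2+m.\end{cases}\]
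For $X\subset X'$, the set $F(X)\setminus F(X')$ is empty unless both sets are balanced, in which case it is $X'\setminus X$. So it has at most $2m$ elements. Let two players choose subsets of $\Omega$, and let the payoff of $Y$ against $X$ be $f(Y,X)=1-|Y\sd F(X)|/d$. By Example \ref{eg:dist}, this game is $(4/m)$-complementary.

We show that every increasing map $\sigma:2^\Omega\to2^\Omega$ loses more than $1/4$ against some $X$. Take $X$ uniformly at random, and fix $e\in\Omega$. By Chebyshev's inequality, both $X\setminus\{e\}$ and $X\cup\{e\}$ are balanced with probability at least $1-d/(4(m-1)^2)\ge5/9$. In that event $e\in F(X\setminus\{e\})$ and $e\notin F(X\cup\{e\})$, so $\sigma$ and $F$ disagree about $e$ at one of these two sets at least. Hence the expectation of $|\sigma(X)\sd F(X)|/d$ is at least $5/18>1/4$.

Suppose that a payoff within $1/8$ of $f$ in the supremum norm were supermodular in $Y$ with increasing differences. Its least best reply would be increasing by Lemma \ref{lm:topkis} below, and would lose at most $1/4$ for $f$. So there is no such payoff. Nor do the $1/4$-best replies contain a V-ascending correspondence with nonempty values, as in \cite{Yu24}, since a choice of a minimal element in each value would be increasing.
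\end{eg}

Lemma \ref{lm:topkis} is the finite case of Topkis's monotonicity theorem \cite[Theorem 2.8.1]{Top98}. We include the short proof.

\begin{lm}[Topkis]\label{lm:topkis}
Let $g\preceq_0h$ be supermodular functions on a finite lattice $L$, and let $C\sqsubseteq C'$ be sublattices of $L$. Then $g$ has a least maximizer $w$ on $C$, the function $h$ has a least maximizer $w'$ on $C'$, and $w\le w'$.
\end{lm}
\begin{proof}
For $y\in\argmax_Cg$ and $y'\in\argmax_{C'}h$, one has
\[0\le g(y)-g(y\wedge y')\le g(y\vee y')-g(y')\le h(y\vee y')-h(y')\le0.\]
Thus $\argmax_Cg\sqsubseteq\argmax_{C'}h$. The case $g=h$, $C=C'$ shows that these sets of maximizers are sublattices, so $w$ and $w'$ exist. Since $w\wedge w'\in\argmax_Cg$, we get $w\le w'$.
\end{proof}

\begin{df}\label{df:bisect}
Let $L$ be a finite lattice and $C$ a sublattice. Let $h=(h_k)_{k\in I}$ be a family of supermodular functions on $L$, indexed by a nonempty finite interval $I$ of integers. We define elements $z_k(h,C)\in C$ for $k\in I$ by induction on $|I|$. Let $p=\lfloor(\min I+\max I)/2\rfloor$, and let $w$ be the least maximizer of $h_p$ on $C$. Put $C^-=\{y\in C:y\le w\}$, $C^+=\{y\in C:y\ge w\}$, and
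\[z_k(h,C)=\begin{cases}z_k\bigl((h_l)_{l<p},C^-\bigr)&\text{if }k<p,\\ w&\text{if }k=p,\\ z_k\bigl((h_l)_{l>p},C^+\bigr)&\text{if }k>p.\end{cases}\]
\end{df}

\begin{lm}\label{lm:bisect}
The elements of Definition \ref{df:bisect} have the following properties.
\begin{enumerate}
\item\label{it:ink} If $k\le l$, then $z_k(h,C)\le z_l(h,C)$.
\item\label{it:inC} If $C\sqsubseteq C'$ and $h_l\preceq_0h'_l$ for all $l\in I$, then $z_k(h,C)\le z_k(h',C')$ for all $k\in I$.
\item\label{it:loss} If $h_k\preceq_\e h_l$ for all $k\le l$, then for every $k\in I$,
\[h_k(z_k(h,C))\ge\max_Ch_k-\e\log_2|I|.\]
\end{enumerate}
\end{lm}
\begin{proof}
We use induction on $|I|$. Part (\ref{it:ink}) follows because $w$ is above every element of $C^-$ and below every element of $C^+$.

For Part (\ref{it:inC}), let $w'$ be the least maximizer of $h'_p$ on $C'$. By Lemma \ref{lm:topkis}, $w\le w'$. Together with $C\sqsubseteq C'$, this gives $C^-\sqsubseteq(C')^-$ and $C^+\sqsubseteq(C')^+$. The inductive hypothesis applies on both sides of $p$.

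Part (\ref{it:loss}) is clear for $k=p$. Let $y\in C$. If $k>p$, then
\begin{align*}
h_k(y\vee w)-h_k(y)&\ge h_p(y\vee w)-h_p(y)-\e\\
&\ge h_p(w)-h_p(y\wedge w)-\e\ge-\e,
\end{align*}
so $\max_{C^+}h_k\ge\max_Ch_k-\e$. If $k<p$, then
\begin{align*}
h_k(y)-h_k(y\wedge w)&\le h_p(y)-h_p(y\wedge w)+\e\\
&\le h_p(y\vee w)-h_p(w)+\e\le\e,
\end{align*}
so $\max_{C^-}h_k\ge\max_Ch_k-\e$. There are at most $|I|/2$ indices on each side of $p$. By induction, the total loss is at most $\e+\e\log_2(|I|/2)=\e\log_2|I|$.
\end{proof}

Lemma \ref{lm:level} is the reason why the sizes of the lattices do not enter our bounds.

\begin{lm}\label{lm:level}
Let $L$ be a finite lattice and $P$ a finite poset. Let $f:L\times P\to[0,1]$ have $\e$-increasing differences, and put $K=\lfloor2/\e\rfloor+1$. There is an increasing map $\kappa:P\to\{1,\dots,K\}$ such that
\[\osc\bigl(f(\cdot,x')-f(\cdot,x)\bigr)\le4\e\]
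whenever $x$ and $x'$ are comparable and $\kappa(x)=\kappa(x')$.
\end{lm}
\begin{proof}
Put $\varphi(x)=f(\max L,x)-f(\min L,x)$ and $\psi(x)=\max_{v\le x}\varphi(v)$. Then $\psi:P\to[-1,1]$ is increasing, and $\varphi\le\psi\le\varphi+\e$. Define $\kappa(x)=1+\lfloor(1+\psi(x))/\e\rfloor$.

Suppose that $x\le x'$ and $\kappa(x)=\kappa(x')$. Let $D=f(\cdot,x')-f(\cdot,x)$. Then
\[D(\max L)-D(\min L)=\varphi(x')-\varphi(x)\le\psi(x')-\psi(x)+\e\le2\e.\]
For every $y\in L$, one has $D(\min L)-\e\le D(y)\le D(\max L)+\e$. Therefore, $\osc D\le4\e$.
\end{proof}

\section{Proof of Theorem \ref{thm:fix}}
Write $N=\{1,\dots,n\}$ and $K=\lfloor2/\e\rfloor+1$. For every $i\in N$, let $\kappa_i:S\to\{1,\dots,K\}$ be the map given by Lemma \ref{lm:level} for $f_i$. Define
\[q_i:S_i\to[0,\e/4],\qquad q_i(y)=\frac{\e}{4|S_i|}\,\bigl|\{v\in S_i:v\le y\}\bigr|.\]
An element below both $y$ and $y'$ is below $y\wedge y'$, and an element below one of them is below $y\vee y'$. Hence $q_i$ is supermodular. With $c=\e/(4\max_i|S_i|)$, one has $q_i(y')-q_i(y)\ge c$ whenever $y<y'$.

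Let $G$ be the set of families $g=(g_{i,k})_{i\in N,\,1\le k\le K}$ of supermodular functions $g_{i,k}:S_i\to[0,1]$ such that $g_{i,k}\preceq_\e g_{i,l}$ for all $i$ and all $k\le l$. This set contains $0$, is bounded, and is defined by finitely many weak linear inequalities. So it is a nonempty compact convex subset of a Euclidean space.

\medskip
We first attach to every $g\in G$ an increasing path $X_g:[0,\infty)\to S$. For $t\ge0$, $x\in S$ and $i\in N$, put
\[b_i(g,t,x)=z_{\kappa_i(x)}\bigl((g_{i,k}+tq_i)_{1\le k\le K},\,S_i(x_{-i})\bigr).\]
Write $(g,t)\trianglelefteq(g',t')$ if $g_{i,k}+tq_i\preceq_0g'_{i,k}+t'q_i$ for all $i$ and $k$. Since $S$ is a sublattice, one has $S_i(x_{-i})\sqsubseteq S_i(x'_{-i})$ for $x\le x'$ in $S$. As $\kappa_i$ is increasing, Lemma \ref{lm:bisect} (\ref{it:ink}) and (\ref{it:inC}) give
\begin{equation}\label{eq:bmon}
b_i(g,t,x)\le b_i(g',t',x')\quad\text{if }(g,t)\trianglelefteq(g',t')\text{ and }x\le x'.
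\end{equation}

For fixed $(g,t)$, the map $T_i:x\mapsto(b_i(g,t,x),x_{-i})$ is therefore an increasing self-map of $S$. So is $T=T_n\circ\dots\circ T_1$. Let $X_g(t)=T^{|S|}(\min S)$ be the least fixed point of $T$. Only $T_i$ can change the $i$-th coordinate, so a fixed point of $T$ is fixed by every $T_i$. Thus
\begin{equation}\label{eq:fixed}
X_g(t)_i=b_i(g,t,X_g(t))\quad\text{for all }i\in N.
\end{equation}
Applying \eqref{eq:bmon} at each step of the iteration, we get
\begin{equation}\label{eq:Xmon}
X_g(t)\le X_{g'}(t')\quad\text{if }(g,t)\trianglelefteq(g',t').
\end{equation}
In particular, $X_g$ is increasing. Its fibers are finitely many intervals, so it is locally constant outside a finite set.

\medskip
Next, we define a map $\Phi:G\to G$. Put $\tau=1/|S|$. Let $t_{i,k}(g)$ be the length of the initial interval
\[\{t\in[0,1]:\kappa_i(X_g(t))<k\}\]
of $[0,1]$, and set
\[\Phi(g)_{i,k}(y)=\frac1\tau\int_0^\tau f_i\bigl(y,X_g(t_{i,k}(g)+s)\bigr)\,ds,\qquad y\in S_i.\]
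As an average of supermodular functions with values in $[0,1]$, the function $\Phi(g)_{i,k}$ has the same two properties. For $k\le l$ one has $t_{i,k}(g)\le t_{i,l}(g)$, so for every $s$,
\[f_i\bigl(\cdot,X_g(t_{i,k}(g)+s)\bigr)\preceq_\e f_i\bigl(\cdot,X_g(t_{i,l}(g)+s)\bigr).\]
Averaging over $s$ gives $\Phi(g)_{i,k}\preceq_\e\Phi(g)_{i,l}$. Hence $\Phi(g)\in G$.

\medskip
We show that $\Phi$ is continuous. Let $g,g'\in G$ and $0<s\le t$, and suppose that $\|g-g'\|_\infty\le cs/2$. By the choice of $c$, the functions $sq_i\pm(g'_{i,k}-g_{i,k})$ are increasing. So $(g,t-s)\trianglelefteq(g',t)\trianglelefteq(g,t+s)$, and by \eqref{eq:Xmon},
\[X_g(t-s)\le X_{g'}(t)\le X_g(t+s).\]
Now let $g^\nu\to g$ in $G$. If $X_g$ is locally constant at $t>0$, the last inequalities show that $X_{g^\nu}(t)=X_g(t)$ for all large $\nu$. This covers all but finitely many $t$. By dominated convergence, $t_{i,k}(g^\nu)\to t_{i,k}(g)$. Since
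\[\Phi(g)_{i,k}(y)=\frac1\tau\int_0^2\mathbf 1_{[t_{i,k}(g),\,t_{i,k}(g)+\tau]}(t)\,f_i(y,X_g(t))\,dt,\]
a second use of dominated convergence gives $\Phi(g^\nu)\to\Phi(g)$.

\medskip
By Brouwer's theorem, there is $g\in G$ with $\Phi(g)=g$. The path $X_g$ takes at most $|S|$ values. Hence it is equal to some $x\in S$ on an interval $J\subset[0,1]$ of length at least $\tau$. We prove that $x$ has the required property.

Fix $i\in N$, and let $k=\kappa_i(x)$. The set $\{t\in[0,1]:\kappa_i(X_g(t))=k\}$ is an interval with left endpoint $t_{i,k}(g)$. It contains $J$, so its length is at least $\tau$. Consequently, for $0<s<\tau$, the profile $x^s=X_g(t_{i,k}(g)+s)$ satisfies $\kappa_i(x^s)=k$. It is comparable with $x$, because both lie on the path. Lemma \ref{lm:level} gives $\osc(f_i(\cdot,x^s)-f_i(\cdot,x))\le4\e$. Since $g_{i,k}=\Phi(g)_{i,k}$ is the average of the functions $f_i(\cdot,x^s)$, we get
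\begin{equation}\label{eq:close}
\osc\bigl(g_{i,k}-f_i(\cdot,x)\bigr)\le4\e.
\end{equation}

Take $t\in J$ and $y\in S_i(x_{-i})$. By \eqref{eq:fixed} and Lemma \ref{lm:bisect} (\ref{it:loss}),
\[(g_{i,k}+tq_i)(y)-(g_{i,k}+tq_i)(x_i)\le\e\log_2K.\]
One has $\osc(tq_i)\le\e/4$ and $K\le3/\e$. Together with \eqref{eq:close}, this yields
\[f_i(y,x)-f_i(x_i,x)\le\e\Bigl(\log_2\frac1\e+\log_23+\frac14+4\Bigr)\le\rho(\e).\]
The theorem is proved.

\begin{rk}
Only the inexact part of the payoffs has to be normalized. Let $u_i:S_i\times S\to\R$ be supermodular in the first variable with increasing differences, and of any size. Then the conclusion of Theorem \ref{thm:fix} holds for $u_i+f_i$, with the same $\rho(\e)$. It suffices to replace $g_{i,k}+tq_i$ by $u_i(\cdot,x)+g_{i,k}+tq_i$ in the definition of $b_i$ and in the last paragraph. Inequality \eqref{eq:bmon} still follows from Lemma \ref{lm:bisect}.
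\end{rk}

\section{Proof of Theorem \ref{thm:tarski}}\label{sec:tarski}
For Part (\ref{it:upper}), put $f(Y,X)=1-|Y\sd F(X)|/d$ and $\e=2r/d$. By Example \ref{eg:dist}, Theorem \ref{thm:fix} applies with a single index and $S=2^\Omega$. For the resulting set $X$, the deviation $Y=F(X)$ gives
\[|X\sd F(X)|\le d\rho(2r/d)=2r(\log_2(d/r)+5).\]

We turn to Part (\ref{it:lower}). Let $W$ be the set of binary words of length less than $m$, including the empty word, and take $\Omega=W\times\{1,\dots,r\}$. For $w\in W$, let $\Omega_w=\{w\}\times\{1,\dots,r\}$. Let $\Theta$ be the chain of binary words of length $m$ in the lexicographic order. The words of $\Theta$ that begin with $w$ form an interval $\Theta_w$, with lower half $\Theta_{w0}$ and upper half $\Theta_{w1}$.

For $\theta\in\Theta$, let $E(\theta)$ be the union of those $\Omega_w$ for which $\theta$ lies in $\Theta_{w0}$ or strictly above all of $\Theta_w$. Suppose that $\theta<\theta'$, and that $\Omega_w$ is contained in $E(\theta)$ but not in $E(\theta')$. Then $\theta\in\Theta_{w0}$ and $\theta'\in\Theta_{w1}$, so $w$ is the longest common prefix of $\theta$ and $\theta'$. Therefore,
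\begin{equation}\label{eq:E}
|E(\theta)\setminus E(\theta')|\le r\quad\text{for all }\theta\le\theta'.
\end{equation}

For $X\subset\Omega$, define a word $H(X)\in\Theta$ letter by letter. After the prefix $w$, the next letter is $1$ if $|X\cap\Omega_w|\ge\lceil r/2\rceil$, and is $0$ otherwise. If $X\subset X'$ and $H(X)\ne H(X')$, then at the first position where these words differ, $H(X)$ has $0$ and $H(X')$ has $1$. So $H$ is increasing, and $F=E\circ H$ is $r$-increasing.

Let $w\in W$ be one of the $m$ proper prefixes of $H(X)$. If the next letter is $1$, then $F(X)$ is disjoint from $\Omega_w$, while $X$ contains at least $\lceil r/2\rceil$ of its elements. If the next letter is $0$, then $F(X)$ contains $\Omega_w$, while $X$ misses at least $r-\lceil r/2\rceil+1\ge\lceil r/2\rceil$ of its elements. Summing over these prefixes, we get
\begin{equation}\label{eq:far}
|X\sd E(H(X))|\ge m\lceil r/2\rceil\quad\text{for all }X\subset\Omega.
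\end{equation}

\section{Approximate Nash equilibria}
We prove Theorems \ref{thm:game} and \ref{thm:sharp}, and then study the order structure. To pass from finite games to discontinuous games in finite dimension, we show that finitely many strategies suffice. Their number depends on the payoffs, which is harmless because it does not enter Theorem \ref{thm:fix}.

\begin{lm}\label{lm:net}
Let $L$ be a sublattice of a product of finitely many chains, and let $P$ be a lattice. Let $f:L\times P\to[0,1]$ be supermodular in the first variable and have $\e$-increasing differences. Then there is a finite sublattice $L_0\subset L$ such that every $y\in L$ admits $y_0\in L_0$ with
\[\sup_{x\in P}|f(y,x)-f(y_0,x)|\le3\e.\]
\end{lm}
\begin{proof}
For $x\in P$, the supermodular functions $g:L\to[0,1]$ with $f(\cdot,x)\preceq_\e g$ form a closed subset of the compact space $[0,1]^L$. The subsets attached to $x_1,\dots,x_m$ all contain $f(\cdot,x_1\vee\dots\vee x_m)$, so all these subsets have a common element. Together with the dual argument, this gives supermodular functions $f^-,f^+:L\to[0,1]$ with
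\begin{equation}\label{eq:pm}
f^-\preceq_\e f(\cdot,x)\preceq_\e f^+\quad\text{for all }x\in P.
\end{equation}

Put $\Delta(y,y')=\sup_{x\in P}|f(y,x)-f(y',x)|$. As $L$ is distributive, every finite subset generates a finite sublattice. So if the lemma fails, there is an infinite sequence $y_1,y_2,\dots$ in $L$ with $\Delta(y_a,y_b)>3\e$ for all $a<b$.

Let $\eta=\e/4$. Color each pair $a<b$ by the set of coordinates in which $y_a\le y_b$, together with the list of the eight integers $\lfloor g(y)/\eta\rfloor$ for $g=f^-,f^+$ and $y=y_a,\ y_b,\ y_a\wedge y_b,\ y_a\vee y_b$. There are finitely many colors. By Ramsey's theorem, there are $a<b<c$ whose three pairs have the same color. Write $u=y_a$, $v=y_b$ and $w=y_c$. In each coordinate, $v$ lies between $u$ and $w$. Hence
\[(u\wedge v)\vee(v\wedge w)=v,\qquad(u\wedge v)\wedge(v\wedge w)=u\wedge w,\]
and the dual identities hold too.

Let $g$ be $f^-$ or $f^+$. By supermodularity and the equality of the colors,
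\[g(v)\ge g(u\wedge v)+g(v\wedge w)-g(u\wedge w)\ge g(u\wedge v)-\eta.\]
Dually, $g(v)\ge g(u\vee v)-\eta$. Therefore,
\[g(u\wedge v)\ge g(u)+g(v)-g(u\vee v)\ge g(u)-\eta.\]
The equality of the colors also gives $|g(u)-g(v)|\le\eta$. Thus $|g(y)-g(u\wedge v)|\le2\eta$ for $y\in\{u,v\}$. By \eqref{eq:pm}, one has $|f(y,x)-f(u\wedge v,x)|\le\e+2\eta$ for $y\in\{u,v\}$ and all $x\in P$. Hence $\Delta(u,v)\le2\e+4\eta=3\e$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]\hfill
\begin{enumerate}
\item Apply Theorem \ref{thm:fix} to the functions $(y,x)\mapsto f_i(y,x_{-i})$.

\item For every $i\in N$, let $L_i\subset S_i$ be the finite sublattice given by Lemma \ref{lm:net} for $f_i$. By Part (\ref{it:finite}), the restriction of the game to $\prod_{i\in N}L_i$ has a $\rho(\e)$-equilibrium. Any deviation in $S_i$ earns at most $3\e$ more than some deviation in $L_i$.

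\item For $i\in N$ and $y\in S_i$, the set
\[Z_{i,y}=\{x\in S:f_i(y,x_{-i})\le f_i(x_i,x_{-i})+\rho(\e)\}\]
is closed in the compact space $S$. Consider finitely many pairs $(i,y)$. Restrict each player who occurs in them to the sublattice generated by her strategies that occur. It is finite by distributivity. Fix the strategies of all other players arbitrarily. By Part (\ref{it:finite}), the resulting finite game has a $\rho(\e)$-equilibrium, which gives a common point of the chosen sets $Z_{i,y}$. By compactness, all the sets $Z_{i,y}$ have a common point.\qedhere
\end{enumerate}
\end{proof}

\begin{rk}
Independence of the number of players matters under incomplete information. Consider a Bayesian game with finitely many players, types and actions, such that at each profile of types the payoffs define an $\e$-complementary game on the same product of lattices. Regard each type as a player. Conditional expectations preserve the conditions of Definition \ref{df:game}, so there is a pure profile at which no type gains more than $\rho(\e)$, whatever the beliefs.
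\end{rk}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $m=\lfloor\lambda-\log_2\lambda\rfloor+1$. Since $\lambda\ge2$, one has $1\le m\le\lambda$ and $2^m\le2/(\e\lambda)$. Hence $m\e2^m/2\le1$. Take $\Omega$, $\Theta$, $E$ and $H$ as in Section \ref{sec:tarski} with $r=1$, and identify the chain $\Theta$ with $\{0,\dots,2^m-1\}$. Player $1$ chooses $X\subset\Omega$, player $2$ chooses $\theta\in\Theta$, and
\[f_1(X,\theta)=1-\frac\e2|X\sd E(\theta)|,\qquad f_2(\theta,X)=1-\frac{m\e}2|\theta-H(X)|.\]
Both payoffs lie in $[0,1]$. By \eqref{eq:E} and Example \ref{eg:dist}, $f_1$ is supermodular in $X$ and has $\e$-increasing differences. The payoff $f_2$ is supermodular in $\theta$ because $\Theta$ is a chain. It has increasing differences, because $H$ is increasing and so is $a\mapsto|\theta-a|-|\theta'-a|$ for $\theta\le\theta'$.

If $\theta\ne H(X)$, then player $2$ gains at least $m\e/2$ by choosing $H(X)$. If $\theta=H(X)$, then by \eqref{eq:far}, player $1$ gains at least $m\e/2$ by choosing $E(\theta)$. As $m>\lambda-\log_2\lambda$, the theorem follows.
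\end{proof}

In the setting of Fact \ref{ft:TZ}, if a set $A$ of Nash equilibria lies below a set $B$ of Nash equilibria, then some Nash equilibrium lies between them. When empty sets are allowed, this property is equivalent to the conclusion of Fact \ref{ft:TZ}. Corollary \ref{cor:between} is its stable form.

\begin{cor}\label{cor:between}
Consider an $\e$-complementary game in which $N$ and all the $S_i$ are finite. Let $A$ and $B$ be possibly empty sets of $\alpha$-equilibria, with $a\le b$ for all $a\in A$ and $b\in B$. Put
\[\beta=\rho(\e)+(|A|+|B|)(\alpha+\e).\]
Then there is a $\beta$-equilibrium that is an upper bound of $A$ and a lower bound of $B$.
\end{cor}
\begin{proof}
The interval $S'=[\sup_SA,\inf_SB]$ of $S$ is a nonempty sublattice. By Theorem \ref{thm:game} (\ref{it:finite}), the game with feasible set $S'$ has a $\rho(\e)$-equilibrium $x$.

Let $i\in N$, $y\in S_i(x_{-i})$ and $a\in A$. Since $a\le x$, one has $y\vee a_i\in S_i(x_{-i})$ and $y\wedge a_i\in S_i(a_{-i})$. Then
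\begin{align*}
f_i(y\vee a_i,x_{-i})-f_i(y,x_{-i})&\ge f_i(y\vee a_i,a_{-i})-f_i(y,a_{-i})-\e\\
&\ge f_i(a_i,a_{-i})-f_i(y\wedge a_i,a_{-i})-\e\\
&\ge-\alpha-\e.
\end{align*}
Dually, for $b\in B$, replacing $y$ by $y\wedge b_i$ preserves feasibility and loses at most $\alpha+\e$. Starting from $y$, take the join with each $a_i$ in turn, and then the meet with each $b_i$. The result lies in $S'_i(x_{-i})$, so it gains at most $\rho(\e)$ over $x_i$. Hence $y$ gains at most $\beta$.
\end{proof}

\begin{eg}\label{eg:top}
Let $m$ be an integer with $2\le m\le1/\e$. Two players choose subsets of $\Omega=\{1,\dots,m\}$. Put $F(X)=X$ if $|X|=1$, and $F(X)=\emptyset$ otherwise. Let $f_1(Y,X)=1-\e|Y\setminus F(X)|$, and let $f_2$ be constant. As $|F(X)|\le1$ for all $X$, the game is $\e$-complementary. The $m$ profiles $(\{j\},\{j\})$ are Nash equilibria. Their only common upper bound is $(\Omega,\Omega)$, where player $1$ gains $m\e$ by choosing $\emptyset$. For $\e=1/m$, this gain is the whole range of the payoffs.
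\end{eg}

\section{Conclusion}
In the three settings of Theorem \ref{thm:game}, an error $\e$ in increasing differences costs an amount of order $\e\log(1/\e)$ in the worst case, however large the game. In finite games, the lattice property of the set of equilibria survives for boundedly many equilibria, but completeness does not.

We have assumed throughout that each payoff is exactly supermodular in the player's own strategy, and we do not know whether the same dimension-free order holds when this too is relaxed by $\e$. We also leave open the case of infinitely many players or infinite-dimensional strategies without topological assumptions, and the best leading constant, which lies between $1/2$ and $1$.

\end{document}
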